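\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\DeclareMathOperator{\dev}{dev}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}

\begin{document}
\title{Envy-Free School Redistricting Between\\Two Groups via an Eulerian Orientation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Envy-Free School Redistricting via an Eulerian Orientation}
\institute{}
\maketitle

\begin{abstract}
We revisit envy-freeness in school redistricting, in the setting where schools have common values and their capacities are given by an initial allocation.
Shibatani and Yamaguchi (2026) proved that, for two groups of students, a \emph{1-relaxed envy-free} allocation always exists and is computable in polynomial time.
Such an allocation leaves no envy and misses each capacity by at most one.
Their proof rounds a fractional circulation and then repairs the result by repeatedly moving students along paths.
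We give a shorter proof of the same theorem, in which both stages are replaced by a single Eulerian orientation.
The resulting algorithm consists of two bipartite matching computations and one linear-time step.
\end{abstract}

\section{Introduction}

\subsection{Background}
When a city redraws its attendance zones, it decides which students get seats at the better schools.
Procaccia, Robinson, and Tucker-Foltz~\cite{school} modeled this as a fair division problem in which demographic groups share the seats and each student can attend only certain schools.
For $g$ groups, they obtained almost proportional allocations with $O(g\log g)$ additional seats.
They also showed that envy-freeness is much more demanding: when $g\ge3$, even an approximate version cannot be guaranteed with $o(n)$ additional seats, where $n$ is the number of students.

Shibatani and Yamaguchi~\cite{SY} took up the case $g=2$, with capacities given by an initial allocation.
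They introduced \emph{1-relaxed envy-freeness} (Definition~\ref{def:ef}) and proved that it can always be achieved in polynomial time.
Their proof, the only one we know of, has seven lemmas, six of which concern groups of equal size.
For such groups, it first tests whether the groups can swap their seats.
If so, it uses the integrality of circulations with lower bounds to make the groups almost equally represented at each school.
It then tests for a swap again, and if there is one, it removes the remaining imbalance by an iterative path-shifting algorithm.

\subsection{Our contribution}
We give a simpler proof of their theorem (Theorem~\ref{thm:main}), with no additional assumption.
The new ingredient is Lemma~\ref{lem:main}, which passes directly from a swap to an allocation in which the groups are \emph{exactly} equally represented at each school.
We regard each student as an edge between their schools before and after the swap, using a separate copy of the schools for each group.
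After making all degrees even, we take an Eulerian orientation and send one group to the heads of its edges and the other to the tails.
This makes the circulation, the second swap test, and the path-shifting algorithm with its analysis unnecessary.

Three ideas are retained from~\cite{SY}: maximizing the utility of the smaller group, deriving a swap from envy, and using equal representation to exclude envy (Lemmas~1, 2, and~7 there).
We prove everything that we need, and we merge the first two ideas so that equal and unequal group sizes are handled together.
The only result used without proof is that the assignment problem can be solved in polynomial time.

\subsection{Related work}
Other work on fair school assignment with small capacity violations rounds fractional solutions.
Santhini, Munagala, Nasre, and Sankar~\cite{Santhini} guarantee a utility level to each group.
Cembrano, Moraga, and Verdugo~\cite{Cembrano} treat, among other criteria, a notion of group envy-freeness that differs from the one considered here.

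Halving degrees by following closed trails, with auxiliary edges at the vertices of odd degree, is a classical technique.
For closely related uses, see the Euler partitions of Gabow~\cite{Gabow} and the degree splitting problems of Ghaffari and Su~\cite{GS}.
What we add is the choice of the graph and the head--tail rule, which force the two groups to round in the same direction at every school.

\section{Model and Result}
We use the model of~\cite{SY}, which builds on that of~\cite{school}.
An instance consists of the following:
\begin{itemize}
 \item a set $N$ of $n$ \emph{students}, partitioned into \emph{groups} $N_1,\dots,N_g$;
 \item a set $M$ of $m$ \emph{schools}, with a \emph{value} $v_k$ for each $k\in M$;
 \item a bipartite graph specifying which schools are \emph{accessible} to each student;
 \item an \emph{initial allocation} $B$, which defines the \emph{capacities} $c_k\coloneqq|B^{-1}(k)|$.
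\end{itemize}
Here an \emph{allocation} is a map $A\colon N\to M$ that sends every student to an accessible school.
The \emph{seat vector} $s_i(A)\in\mathbb{Z}^M$ of group $i$ and its \emph{utility} are
\[
 s_i(A)_k\coloneqq|A^{-1}(k)\cap N_i|,\qquad
 u(i,A)\coloneqq\sum_{k\in M}v_k\,s_i(A)_k.
\]
Vectors are compared entrywise.
We write $\dev(A)\coloneqq\max_{k\in M}\bigl||A^{-1}(k)|-c_k\bigr|$, and $A$ is \emph{amount-preserving} if $\dev(A)=0$.

\begin{definition}[\cite{SY}]\label{def:ef}
Group $i_1$ \emph{envies} group $i_2$ in an allocation $A$ if some allocation $A'$ satisfies
\begin{align}
 \dev(A')&\le n\cdot\dev(A),\label{eq:dev}\\
 u(i_1,A')&>u(i_1,A),\label{eq:gain}\\
 s_{i_1}(A')&\le s_{i_2}(A).\label{eq:sub}
\end{align}
The allocation $A$ is \emph{1-relaxed envy-free} if $\dev(A)\le1$ and no group envies any group in $A$.
\end{definition}

Our goal is to prove the following.

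\begin{theorem}[Shibatani and Yamaguchi~\cite{SY}]\label{thm:main}
Every instance with two groups has a 1-relaxed envy-free allocation, and one can be found in polynomial time.
\end{theorem}

\section{Proofs}
Number the two groups so that $|N_1|\le|N_2|$.
We begin with a counting remark.

\begin{observation}\label{obs}
Let $A$ and $A'$ be allocations.
\begin{enumerate}
 \item[(a)] If \eqref{eq:sub} holds and $|N_{i_1}|\ge|N_{i_2}|$, then \eqref{eq:sub} holds with equality.
 \item[(b)] If $s_{i_1}(A)=s_{i_2}(A)$, then $i_1$ does not envy $i_2$ in $A$. In particular, no group envies itself.
\end{enumerate}
\end{observation}

\begin{proof}
The entries on the two sides of \eqref{eq:sub} sum to $|N_{i_1}|$ and $|N_{i_2}|$, which gives~(a).
In~(b) the groups have equal size, so \eqref{eq:sub} and~(a) give $s_{i_1}(A')=s_{i_1}(A)$, and hence \eqref{eq:gain} fails. \qed
\end{proof}

As in~\cite{SY}, an allocation $A'$ is \emph{perfectly-swapped} with respect to $A$ if $s_1(A')=s_2(A)$ and $s_2(A')=s_1(A)$.
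The algorithm starts with two steps.
\begin{enumerate}
 \item Find an amount-preserving allocation $A$ that maximizes $u(1,A)$.
 \item Find a perfectly-swapped allocation with respect to $A$, if there is one.
\end{enumerate}
Both are instances of the assignment problem: find a maximum-weight perfect matching in a bipartite graph, or decide that it has no perfect matching.
This problem is solvable in polynomial time~\cite{Kuhn,Munkres}.
Indeed, split each school $k$ into $c_k$ seats, and join each student to all seats of their accessible schools.
The perfect matchings of this graph give exactly the amount-preserving allocations, and $B$ is one of these.
For Step~1, give weight $v_k$ to the edges between $N_1$ and the seats of school $k$, and weight $0$ to the edges at $N_2$.
For Step~2, keep only the edges that join a student to a seat occupied by the other group in the matching of Step~1.
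Since the seats of a school are interchangeable, the perfect matchings of this subgraph give exactly the perfectly-swapped allocations.

The two possible outcomes of Step~2 are treated in Sections~\ref{sec:easy} and~\ref{sec:main}.

\subsection{Easy case: When the groups cannot swap their seats}\label{sec:easy}
In this case we output $A$.

\begin{lemma}\label{lem:easy}
If there is no perfectly-swapped allocation with respect to the allocation $A$ of Step~1, then $A$ is 1-relaxed envy-free.
\end{lemma}

\begin{proof}
We have $\dev(A)=0$.
Suppose that $A'$ satisfies \eqref{eq:dev}--\eqref{eq:sub} for some pair $(i_1,i_2)$.
By \eqref{eq:dev}, $A'$ is amount-preserving, so \eqref{eq:gain} and the optimality of $A$ force $i_1=2$.
Observation~\ref{obs}(b) then gives $i_2=1$, and Observation~\ref{obs}(a) gives $s_2(A')=s_1(A)$.
Subtracting both sides from the capacity vector yields $s_1(A')=s_2(A)$.
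Thus $A'$ is perfectly-swapped, a contradiction. \qed
\end{proof}

\subsection{Main case: When the groups can swap their seats}\label{sec:main}
Recall that a multigraph with all degrees even has an \emph{Eulerian orientation}, in which the in-degree of every vertex equals its out-degree.
(A loop contributes two to the degree, and one to each of the in-degree and the out-degree.)
To find one in linear time, walk along unused edges, orienting each as it is traversed.
By parity, the walk can get stuck only at its starting vertex.
The unused edges then again have even degrees, and we repeat until none is left.

\begin{lemma}\label{lem:main}
Given an amount-preserving allocation $A$ and a perfectly-swapped allocation $A'$ with respect to $A$, one can find in $O(n+m)$ time an allocation $X$ such that
\[
 s_1(X)_k=s_2(X)_k\in\{\lfloor c_k/2\rfloor,\lceil c_k/2\rceil\}
 \qquad(\forall k\in M).
\]
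\end{lemma}

\begin{proof}
We build a multigraph on $M\times\{1,2\}$.
Each student $j\in N_i$ contributes an edge between $(A(j),i)$ and $(A'(j),i)$, which may be a loop.
The vertex $(k,i)$ then has degree
\[
 s_i(A)_k+s_i(A')_k=s_1(A)_k+s_2(A)_k=c_k.
\]
For each $k$ with $c_k$ odd, add a \emph{dummy} edge between $(k,1)$ and $(k,2)$.
All degrees are now even.
Take an Eulerian orientation, so that $(k,1)$ and $(k,2)$ each have in-degree and out-degree $\lceil c_k/2\rceil$.

Let $X$ send each student of group~1 to the school at the \emph{head} of their edge, and each student of group~2 to the school at the \emph{tail}.
Since $X(j)\in\{A(j),A'(j)\}$, this is an allocation.
Now $s_1(X)_k$ counts the non-dummy edges entering $(k,1)$, and $s_2(X)_k$ counts the non-dummy edges leaving $(k,2)$.
A dummy edge enters $(k,1)$ if and only if it leaves $(k,2)$.
If there is such an edge, then $c_k$ is odd and both counts equal $\lceil c_k/2\rceil-1=\lfloor c_k/2\rfloor$.
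Otherwise both equal $\lceil c_k/2\rceil$.
The multigraph has $2m$ vertices and at most $n+m$ edges, which gives the time bound. \qed
\end{proof}

In this case we output $X$.
School $k$ receives $2\lfloor c_k/2\rfloor$ or $2\lceil c_k/2\rceil$ students, so $\dev(X)\le1$.
As $s_1(X)=s_2(X)$, there is no envy by Observation~\ref{obs}(b).
Together with Lemma~\ref{lem:easy}, this proves Theorem~\ref{thm:main}. \qed

\section{Conclusion and Future Work}
We have reproved the two-group theorem of Shibatani and Yamaguchi using two bipartite matchings and one Eulerian orientation.
The proof uses the utilities only through Step~1 and the fact that a group's utility depends only on its seat vector.
It therefore also covers the extension mentioned in~\cite{SY}, in which each group has its own values for the schools.

The argument does rely on comparing with amount-preserving allocations, which fill every school exactly.
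It would be interesting to know whether a similarly short argument applies when the capacities exceed the number of students in total, or when students of the same group value the schools differently.

\begin{thebibliography}{8}

\bibitem{Cembrano}
Cembrano, J., Moraga, A., Verdugo, V.:
Near-feasible fair allocations in two-sided markets.
In: Proceedings of the 26th ACM Conference on Economics and Computation, pp.~898--915 (2025)

\bibitem{Gabow}
Gabow, H.N.:
Using Euler partitions to edge color bipartite multigraphs.
International Journal of Computer and Information Sciences \textbf{5}(4), 345--355 (1976)

\bibitem{GS}
Ghaffari, M., Su, H.-H.:
Distributed degree splitting, edge coloring, and orientations.
In: Proceedings of the 28th Annual ACM-SIAM Symposium on Discrete Algorithms (2017). arXiv:1608.03220

\bibitem{Kuhn}
Kuhn, H.W.:
The Hungarian method for the assignment problem.
Naval Research Logistics Quarterly \textbf{2}(1--2), 83--97 (1955)

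\bibitem{Munkres}
Munkres, J.:
Algorithms for the assignment and transportation problems.
Journal of the Society for Industrial and Applied Mathematics \textbf{5}(1), 32--38 (1957)

\bibitem{school}
Procaccia, A.D., Robinson, I., Tucker-Foltz, J.:
School redistricting: Wiping unfairness off the map.
In: Proceedings of the 2024 Annual ACM-SIAM Symposium on Discrete Algorithms, pp.~2704--2724 (2024)

\bibitem{Santhini}
Santhini K.~A., Munagala, K., Nasre, M., Sankar, G.S.:
Group fairness and multi-criteria optimization in school assignment.
arXiv:2403.15623 (2024)

\bibitem{SY}
Shibatani, D., Yamaguchi, Y.:
Envy-free school redistricting between two groups.
arXiv:2603.19701 (2026)

\end{thebibliography}
\end{document}
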